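# A Short Proof of the Convergence of the Modified Beale-Powell Restart Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan proved that $\liminf\|g_k\|=0$ for the Beale-Powell restart algorithm with nonnegative coefficients, Wolfe line searches and sufficient descent. We give a short, self-contained proof based on one potential function. The objective function need only be continuously differentiable near a compact initial level set; its gradient need not be Lipschitz continuous.

**Keywords**: unconstrained optimization, conjugate gradient, restart, potential function, global convergence.

Conjugate gradient methods for the problem

$$\min f(x),\quad x\in R^n \tag{0.1}$$

generate points

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{0.2}$$

where $\alpha_k>0$ is a steplength and $d_k$ combines the gradient $g_k=\nabla f(x_k)$ with the preceding direction. Beale [1] added a third term, a multiple of the direction stored at the latest restart, and Powell [2] supplied tests for deciding when to restart. Using an example from [3], Dai and Yuan [4] showed that the resulting algorithm can fail. Their main theorem states that $\liminf\|g_k\|=0$ once negative coefficients are replaced by zero and the Wolfe line search also enforces sufficient descent. It assumes a bounded level set and a Lipschitz continuous gradient.

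The proof in [4], which is the only one we know for this algorithm, extends the analysis of two-term methods by Gilbert and Nocedal [5]. Supposing that the gradients stay away from zero, it deduces from Zoutendijk's condition [6] that the unit directions $u_k=d_k/\|d_k\|$ have square-summable increments. It then estimates products of coefficients to show that long steps are frequent, and finally selects a window of iterations in which these steps carry the iterates too far. For their own two-term method, Hager and Zhang [7, Theorem 3.2] avoided counting long steps. They bound the path length in each late window and apply the arithmetic-geometric mean inequality to the products, window by window.

The proof below needs no Zoutendijk condition, windows, products or counting. It examines the change of

$$\Phi_k=\ln\|d_k\|-C\,x_k^Tu_k \tag{0.3}$$

from one restart to the next, for a suitable constant $C$. Suppose that the gradients stay away from zero, and let $\ell$ be the distance travelled between the two restarts. Then $\ln\|d_k\|$ increases by at most $C\ell-\frac12+o(1)$, while $x_k^Tu_k$ increases by $\ell+o(1)$. The unknown $\ell$ cancels, so $\Phi_k\to-\infty$ along the restarts. This is impossible, because the line search forces $\|d_k\|\to\infty$.

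Several ingredients come from earlier work. That long directions turn slowly and that short steps give small coefficients (Property (\*)) are ideas of [5]. The comparison of each direction with the restart direction, and the observation that a short step triggers a restart, are from [4]. Lemma 2.1(a) is a form of Wolfe's line search argument [8], and the inequality $\ln z\le z-1$ plays the part of the mean inequality in [7]. To our knowledge, the potential (0.3) and the argument based on it are new.

## 1. Modified Beale-Powell restart algorithm

Write $\|\cdot\|$ for the Euclidean norm and $y_k=g_{k+1}-g_k$. The following is Algorithm 2 of [4] with zero stopping tolerance. It stops as soon as a gradient vanishes.

*Algorithm 1.*

*Step* **1** Choose $x_1\in R^n$, $c_1,c_2\in(0,1)$ and $c_3>1$. Put $k=t=1$ and $d_1=-g_1$.

*Step* **2** Find $\alpha_k$ by a line search, define $x_{k+1}$ by (0.2), and increase $k$ by one.

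*Step* **3** Put $t=k-1$ if $k-t\ge n$ or if

$$|g_{k-1}^Tg_k|>c_1\|g_k\|^2. \tag{1.1}$$

*Step* **4** Put

$$d_k=-g_k+\beta_k^+d_{k-1}+\gamma_k^+d_t, \tag{1.2}$$

where

$$\beta_k^+=\max\left\{\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},0\right\},\qquad \gamma_k^+=\max\left\{\frac{g_k^Ty_j}{d_j^Ty_j},0\right\}, \tag{1.3}$$

except that $\gamma_k^+=0$ when $k=t+1$.

*Step* **5** If $k>t+1$ and $-g_k^Td_k/\|g_k\|^2\notin[c_2,c_3]$, put $t=k-1$ and return to Step 4. Otherwise go to Step 2.

The index in (1.3) is $j=t$ in Beale's formula, and is printed as $j=t-1$ in [4]. Our proof covers both choices. (Take $j=1$ while $t=1$; this convention affects only finitely many coefficients and is immaterial.)

As in [4], the line search satisfies the standard Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

with $0<\delta<\sigma<1$, and every search direction satisfies

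$$g_k^Td_k\le-c_2\|g_k\|^2. \tag{1.6}$$

Condition (1.6) is part of the algorithm of [4]. Step 5 enforces it when $k>t+1$, and the preceding line search enforces it when $k=t+1$. Such a line search is possible under Assumption 1 below. Indeed, the smallest positive steplength giving equality in (1.5) satisfies (1.4) and $g_{k+1}^Td_k<0$, so the direction $-g_{k+1}+\beta_{k+1}^+d_k$ has sufficient descent.

We call the values taken by $t$ *restart indices*. If the algorithm does not stop, Step 3 shows that there are infinitely many of them, and that consecutive ones $t<\bar t$ satisfy $\bar t-t\le n$. Formula (1.2) holds with this same $t$ for all $t<k\le\bar t$.

## 2. Convergence of the modified algorithm

**Assumption 1.** *The level set $\mathcal L=\{x\in R^n: f(x)\le f(x_1)\}$ is compact, and $f$ is continuously differentiable in a neighborhood of $\mathcal L$.*

This is the assumption of [4] without the Lipschitz condition. (Closedness of the bounded set $\mathcal L$ is tacit there, and is automatic for continuous $f$.) By (1.4) and (1.6), the values $f(x_k)$ decrease and the iterates lie in $\mathcal L$. Compactness then shows that $\{x_k\}$ is bounded, that $\{f(x_k)\}$ converges, that $\|g_k\|\le G$ for some constant $G$, and that $\nabla f$ is uniformly continuous on $\mathcal L$.

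We must rule out an infinite run in which, for some $\eta>0$,

$$\|g_k\|\ge\eta\quad\text{for all }k\ge1. \tag{2.1}$$

**Lemma 2.1** *Let Assumption 1 hold, and let an infinite run of Algorithm 1 satisfy (1.4)–(1.6) and (2.1). Then*

(a) *$\|d_k\|\to\infty$;*

(b) *the coefficients $\beta_k^+$ and $\gamma_k^+$ are bounded;*

(c) *there is $\lambda>0$ such that, whenever $\|s_k\|\le\lambda$, the index $k$ is a restart index and $\beta_{k+1}^+\le\frac12$.*

**Proof** By (1.5), (1.6) and (2.1),

$$d_k^Ty_k\ge m:=(1-\sigma)c_2\eta^2>0\quad\text{for all }k. \tag{2.2}$$

(a) We have $\delta c_2\eta^2\alpha_k\le f(x_k)-f(x_{k+1})\to0$, so $\alpha_k\to0$. If $d_k$ were bounded along a subsequence, then along it $s_k\to0$, hence $y_k\to0$ and $d_k^Ty_k\to0$. This contradicts (2.2).

(b) By (1.3) and (2.2), both coefficients are at most $2G^2/m$.

(c) By uniform continuity, choose $\lambda>0$ so that $\|s_k\|\le\lambda$ implies $\|y_k\|<\min\{m/(2G),(1-c_1)\eta\}$. For such a step, $\beta_{k+1}^+\le G\|y_k\|/m\le\frac12$ and

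$$g_k^Tg_{k+1}=\|g_{k+1}\|^2-y_k^Tg_{k+1}>c_1\|g_{k+1}\|^2.$$

Thus test (1.1) puts $t=k$ at iteration $k+1$. $\Box$

We now prove Theorem 1 of [4] under Assumption 1.

**Theorem 1** *Let Assumption 1 hold. Then Algorithm 1, with the conditions (1.4)–(1.6), either stops at a stationary point or gives*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{2.3}$$

**Proof** Otherwise (2.1) holds and Lemma 2.1 applies. Let $b\ge1$ be a common bound for $\|g_k\|$, $\beta_k^+$ and $\gamma_k^+$, and put $A=(2b)^n$ and $C=A/\lambda$. By (1.6), $d_k\ne0$, so $u_k=d_k/\|d_k\|$ is defined.

Consider consecutive restart indices $t<\bar t$, and let $\ell=\sum_{k=t}^{\bar t-1}\|s_k\|$. Below, $o(1)$ denotes a quantity that tends to zero as $t\to\infty$, uniformly for $t\le k\le\bar t$. Starting from $a_t=1$ and $e_t=0$, define

$$a_k=\beta_k^+a_{k-1}+\gamma_k^+,\qquad e_k=\beta_k^+e_{k-1}-g_k\qquad(t<k\le\bar t).$$

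By induction, $a_k$ and $\|e_k\|$ lie in $[0,(2b)^{k-t}]$, and (1.2) gives

$$d_k=a_kd_t+e_k,\qquad 0\le a_k\le A,\qquad\|e_k\|\le A\qquad(t\le k\le\bar t). \tag{2.4}$$

We first estimate the change in $\ln\|d_k\|$. If $\ell>\lambda$, then $a_{\bar t}\le A\le C\ell$. If $\ell\le\lambda$, then each of $t,\dots,\bar t-1$ is a restart index by Lemma 2.1(c), so $\bar t=t+1$ and $a_{\bar t}=\beta_{t+1}^+\le\frac12$. In both cases $a_{\bar t}\le C\ell+\frac12$. Using $\ln z\le z-1$, (2.4) and Lemma 2.1(a), we obtain

$$\ln\frac{\|d_{\bar t}\|}{\|d_t\|}\le a_{\bar t}+\frac{A}{\|d_t\|}-1\le C\ell-\frac12+o(1). \tag{2.5}$$

Next we estimate the change in $x_k^Tu_k$. Since $a_k\ge0$, (2.4) gives

$$\|d_k\|(u_k-u_t)=e_k+\big(\|a_kd_t\|-\|d_k\|\big)u_t.$$

Each of the two terms on the right has norm at most $\|e_k\|\le A$, so $\|u_k-u_t\|\le2A/\|d_k\|=o(1)$. As the iterates are bounded and $\bar t-t\le n$, the length $\ell$ is bounded as well. Therefore

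$$x_{\bar t}^Tu_{\bar t}-x_t^Tu_t=x_{\bar t}^T(u_{\bar t}-u_t)+\sum_{k=t}^{\bar t-1}\|s_k\|\,u_k^Tu_t=\ell+o(1). \tag{2.6}$$

By (2.5) and (2.6), the potential $\Phi_k=\ln\|d_k\|-Cx_k^Tu_k$ satisfies

$$\Phi_{\bar t}-\Phi_t\le-\frac12+o(1).$$

Hence $\Phi_t\to-\infty$ along the restart indices. But $\|d_k\|\to\infty$ and $x_k^Tu_k$ is bounded, so $\Phi_k\to+\infty$. This contradiction proves (2.3). $\Box$
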